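# A Short Convergence Proof for Nearest Neighbor-based Rendezvous with a Priority Zone

Claude

*Autonomous unpublished manuscript*

*Abstract* - In Masoud's rendezvous protocol, each agent gives priority to its nearest neighbors outside a small zone of radius $\varepsilon>0$. The main theorem about the protocol states that single integrator agents converge to a common point, even if each follows only one neighbor. This note proves the theorem by applying the law of cosines at the two ends of a diameter of the group. The proof covers any dimension, any number of agents and neighbors, and arbitrary positive gains. It allows ties, coincident agents and sliding motion. It also gives an explicit bound on the convergence time that does not depend on the number of agents.

Rendezvous control, nearest neighbor protocol, priority zone, discontinuous dynamics

List of Symbols:

- $N$, $M$: number of agents and dimension of the space
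- $L$: number of neighbors an agent follows
- $\varepsilon$: radius of the priority zone
- $X_i$: position of agent $i$ in $\mathbb R^M$
- $H$: the configuration $(X_1,\dots,X_N)$
- $d_{i,k}$: the Euclidean distance $|X_i-X_k|$
- $dx_i$: the distance $\max_k d_{i,k}$ from agent $i$ to the furthest agent
- $D$, $D_0$: the diameter $\max_{i,k}d_{i,k}$ and its initial value
- $Xp_{i,j}$: position of the $j$-th agent in the priority list of agent $i$
- $a_{i,j}$: gains of the protocol
- $Uc_i$: velocity that the protocol assigns to agent $i$
- $X_c$, $Tc$: rendezvous point and convergence time

## I. Introduction

Agents that move towards their nearest neighbors may split into clusters that never meet. Masoud [1,2] proposed a remedy: neighbors within distance $\varepsilon$ of an agent are sent to the end of its list. His main theorem, Proposition-2 of [1], states that single integrator agents then meet from every initial configuration. The argument in [1] follows each agent's distances to its nearest priority neighbor and to the furthest agent. No later proof is known to the present author.

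Several related results supply context. Differentiating the diameter at an extreme pair of agents is a standard method in consensus theory; see Motsch and Tadmor [3]. In its usual form, as in Ancona, Bentaibi and Rossi [4], geometry shows that the diameter cannot grow, and an assumption on the interaction graph supplies the decay. Ceragioli, Frasca, Piccoli and Rossi [5] studied generalized solutions of the ordinary nearest neighbor protocol, and the same notion of solution is used here. Manor and Bruckstein [6] proved gathering for agents that chase their farthest visible neighbor. Castenow et al. [7] obtained gathering times quadratic in the diameter for a class of discrete-time protocols.

The proof below combines the diameter method with a geometric fact that appears, as a bound on an angle, in equation (17) of [1]. There it is applied at one end of a segment, and the motion of the other end needs a separate analysis. When the segment is a diameter, the fact applies at both ends. Written with squared distances, it can also be summed over any number of neighbors. The theorem then follows from a single differential inequality.

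Section II states the protocol and Section III proves the theorem. The further statements of [1] on communication range and on agents with more involved dynamics are separate results and are not claimed here. Section IV shows that the one for double integrators fails for some gains.

## II. The rendezvous protocol

Fix $M\ge1$, $N\ge2$, $1\le L\le N-1$ and $\varepsilon>0$. Agent $i$ first lists the agents at distance greater than $\varepsilon$ from it, nearest first. It then lists the remaining agents, furthest first. Ties are broken arbitrarily. With $Xp_{i,j}$ the position of the $j$-th agent in this list, the protocol is

$$\dot X_i=Uc_i=\sum_{j=1}^{L}a_{i,j}\,(Xp_{i,j}-X_i),\qquad i=1,\dots,N, \tag{1}$$

where the gains $a_{i,j}$ are positive constants. Put $a=\min_i a_{i,1}$ and $A=\max_i\sum_j a_{i,j}$.

The first agent in the list is either outside the zone or the furthest of all. Its distance from $X_i$ is therefore at least $\min(\varepsilon,dx_i)$. Let $w_{i,k}\ge0$ be the gain that agent $i$ currently gives to agent $k$. Then

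$$\dot X_i=\sum_k w_{i,k}(X_k-X_i),\qquad \sum_k w_{i,k}\le A,\qquad \sum_k w_{i,k}\,d_{i,k}^2\ \ge\ a\min(\varepsilon,dx_i)^2. \tag{2}$$

The convergence proof uses nothing else about the protocol.

The right side of (1) is discontinuous, so solutions are taken in the sense of Krasovskii. A *solution* is a locally absolutely continuous curve $H(t)$ whose velocity, for almost every $t$, is a convex combination of limits of protocol velocities at configurations $H_n\to H(t)$. This includes all classical, Carathéodory and Filippov solutions.

Every solution satisfies (2) for almost every $t$, with suitable weights $w_{i,k}\ge0$. Indeed, (2) passes to limits because the weights are bounded and the distances are continuous. It passes to convex combinations because it is linear in the weights.

## III. Protocol Analysis

### III.1- Convergence

**Proposition-1** (Proposition-2 of [1], with a rate): Along every solution of (1), from any initial configuration, all agents converge to a common point $X_c$. More precisely,

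$$D(t)\le D_0e^{-\mu t},\qquad |X_i(t)-X_c|\le \frac{A}{\mu}D_0e^{-\mu t},\qquad\text{where}\quad \mu=\frac{a\,\varepsilon^2}{\max(\varepsilon,D_0)^2}. \tag{3}$$

**Proof:** The function $D^2$ is a maximum of finitely many locally absolutely continuous functions, so it is locally absolutely continuous. Hence, at almost every $t>0$, both $H$ and $D^2$ are differentiable and (2) holds. Fix such a $t$ and choose $i,j$ with $d_{i,j}=D$. The nonnegative function $D^2-d_{i,j}^2$ vanishes at $t$, so its derivative there is zero. Thus

$$\frac{d}{dt}D^2=2(X_i-X_j)^T\dot X_i+2(X_j-X_i)^T\dot X_j. \tag{4}$$

For every agent $k$, the law of cosines and $d_{j,k}\le D$ give

$$2(X_i-X_j)^T(X_k-X_i)=d_{j,k}^2-D^2-d_{i,k}^2\ \le\ -d_{i,k}^2. \tag{5}$$

Multiply by $w_{i,k}$ and sum over $k$. Since $dx_i=D$, (2) shows that the first term of (4) is at most $-a\min(\varepsilon,D)^2$. By symmetry, so is the second. Therefore

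$$\frac{d}{dt}D^2\ \le\ -2a\min(\varepsilon,D)^2. \tag{6}$$

In particular $D\le D_0$, so $\min(\varepsilon,D)=\varepsilon D/\max(\varepsilon,D)\ge\varepsilon D/\max(\varepsilon,D_0)$. Now (6) gives $\frac{d}{dt}D^2\le-2\mu D^2$, and hence $D\le D_0e^{-\mu t}$.

By (2), $|\dot X_i|\le AD\le AD_0e^{-\mu t}$ for every agent. This is integrable, so each $X_i$ has a limit. The limits coincide because $D\to0$. Integrating the speed from $t$ to $\infty$ completes (3). ∎

The rendezvous is also stable. If $D_0\le\varepsilon$, then $\mu=a$ and no agent travels further than $AD_0/a$.

Solutions do exist for all $t\ge0$. A differential inclusion that is upper semicontinuous with nonempty compact convex values has a local solution from every initial point [5, Proposition 1]. The Krasovskii regularization of the locally bounded field (1) is such an inclusion. The proof above gives $|\dot X_i|\le AD_0$ on any interval of existence, so the solution extends to all time.

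### III.2- Comparison with the original proof

The argument of [1] places three spheres around each agent. It first gives an auxiliary proposition, in two cases, on the distance to the nearest priority neighbor. It then uses angle estimates to argue that each $dx_i$ decreases, with separate treatment before and after the group enters the priority zone. It is written for $L=1$, unit gains and distinct positions, and the extension to other $L$ and other gains is asserted.

Inequality (5) replaces all of these steps. Additional neighbors and unequal gains only change a sum of terms that all have the same sign.

Using the diameter also closes a gap, because $dx_i$ need not decrease. Take $\varepsilon=1$, $L=1$, unit gains, and agents on a line at $-3,\,0,\,10,\,12$. The agent at $0$ has velocity $-3$. The agent furthest from it, at $12$, has velocity $-2$. Their distance is increasing, contrary to inequality (18) of [1].

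### III.3- Convergence Time

Let $Tc$ be the first time at which $D\le\delta$. By (6), this inequality then holds at all later times.

**Proposition-2:** If $0<\delta\le\varepsilon\le D_0$, every solution of (1) satisfies

$$Tc\ \le\ \frac{D_0^2-\varepsilon^2}{2a\varepsilon^2}+\frac1a\ln\frac{\varepsilon}{\delta}. \tag{7}$$

**Proof:** By (6), $D^2$ falls at rate at least $2a\varepsilon^2$ until $D=\varepsilon$. From then on $\frac{d}{dt}D^2\le-2aD^2$. The two terms of (7) bound the durations of these two stages. ∎

The order $(D_0/\varepsilon)^2$ cannot be lowered in a bound that is independent of $N$. This is seen from the regular polygon, a familiar slow configuration for gathering [7]. Take $L=1$, all gains equal to $a$, and a regular polygon of radius $R_0>\varepsilon$ and side at most $\varepsilon$. Break ties counterclockwise, so that the polygon stays regular as it shrinks. While its radius $R$ is at least $\varepsilon$, each agent moves along a chord of length $\ell\le2\varepsilon$. Then $\frac{d}{dt}R^2=-a\ell^2\ge-4a\varepsilon^2$. Hence $Tc\ge(R_0^2-\varepsilon^2)/(4a\varepsilon^2)$ for $\delta\le\varepsilon$, while $D_0\le2R_0$.

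## IV. A remark on dynamical agents

Convergence of the guidance protocol does not by itself imply convergence of agents with inertia. Proposition-6 of [1] asserts rendezvous, for all $b,K_d>0$, for the system

$$\ddot X_i=Uc_i-b\dot X_i-K_d\,Un_i. \tag{8}$$

In the plane, the damping term defined in equation (35) of [1] equals $Un_i=\dot X_i$ whenever $Uc_i^T\dot X_i>0$. For any $b,K_d>0$, there are positive gains for which the assertion fails.

To see this, put $c=b+K_d$, $N=3$ and $L=2$. Place the agents at the vertices of a scalene triangle with the origin in its interior. Rotate the triangle about the origin at constant angular speed $\Omega$. The priority lists are then constant and have no ties.

For large $\Omega$, the direction of

$$W_i=\ddot X_i+c\dot X_i=-\Omega^2X_i+c\dot X_i$$

is close to that of $-X_i$, so it points strictly into the triangle. Thus $W_i$ is a combination of the two edge vectors at $X_i$ with positive coefficients. These coefficients are constant because the motion is a rigid rotation. Take them as the gains of agent $i$. Then $Uc_i=W_i$ and $Uc_i^T\dot X_i=c|\dot X_i|^2>0$. So the rotating triangle solves (8), and the agents never meet.

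If $Un_i$ is instead defined to leave forward motion along $Uc_i$ undamped, the same motion solves (8) once all gains are multiplied by $1-cK_d/(\Omega^2+c^2)>0$.

## V. Conclusions

For single integrator agents, convergence of the priority zone protocol rests on two facts. An agent at an end of a diameter always follows some agent at distance at least $\min(\varepsilon,D)$. By the law of cosines, doing so reduces $D^2$ at a rate at least proportional to the square of that distance. The resulting inequality (6) gives global rendezvous, an exponential rate and a bound on the convergence time, with no analysis of the communication graph or its switching.
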